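# The Price of Privacy in Offline-to-Online RL: Minimax Regret from a One-Shot Summary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data holder publishes one summary of its offline trajectories and deletes them. An online learner then uses the summary to reduce its regret. Reboul and Halconruy (2025) proposed this protocol on privacy grounds, with value envelopes as the summary. We determine its minimax regret when the summary must be $(\varepsilon,\delta)$-differentially private. Suppose that all but $m$ state–action pairs have at least $n$ expected offline visits, and that $m$ and $S$ are at least polylogarithmic. Up to factors polynomial in the horizon and in logarithms, the regret after $T$ episodes is
$$\min\Big\{T,\ \sqrt{SAT},\ \sqrt{mT}+\frac{T}{\sqrt n}+T\min\Big(\sqrt{\frac{m}{\varepsilon n}},\frac{\sqrt S}{\varepsilon n}\Big)\Big\}.$$
Thus a few uncovered pairs can make every private summary useless, even for constant $\varepsilon$. We give two ways to avoid this loss. Under a concentrability condition, which we show is sharp for large state spaces, a new release mechanism matches the raw data for constant $\varepsilon$. Without that condition, it is enough for the holder to keep the data and answer polylogarithmically many private queries.

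## 1 Introduction

### 1.1 Motivation

Offline data can greatly reduce the exploration that an online agent needs. The data often describe individuals, however, and cannot be given to the agent. Reboul and Halconruy (2025) address this with a two-stage protocol. The first stage computes upper and lower envelopes of the optimal value function and discards the trajectories. The second stage uses the envelopes as shaping functions, in the sense of Gupta et al. (2022).

Three issues remain. The envelopes are computed without added noise and carry no formal privacy guarantee. Their accuracy is proved only under full coverage. In the authors' experiments, an agent given the raw counts also does better.

The issues are related. Once some pairs are uncovered, $V^\star$ depends on quantities that only the online agent will learn. The holder therefore does not know which Bellman backups will be needed, and it cannot privately release all of them. This suggests the following question.

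> *How much of the value of offline data survives a **private** handoff?*

### 1.2 Contributions

1. **The minimax regret.** We prove the rate in the abstract (Theorems 1 and 2). The lower bound holds for every private summary, whatever its size or form.
2. **When privacy is free.** Let $\nu$ be, roughly, the number of trajectories divided by the concentrability coefficient of the covered pairs. For constant $\varepsilon$ and large $S$, the best private summary is worth $\min\{n,\nu/m\}$ raw samples per pair.
3. **Online RL from few backups.** We give an envelope-based learner that needs only $\mathrm{poly}(H,\log A,\log T)$ Bellman backups per pair (Proposition 1). It tolerates non-monotone estimates and large errors at unknown locations.
4. **A joint release mechanism.** We release many distributions at once so that, on each query, their total excess error has no polynomial dependence on their number (Proposition 2).
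5. **The cost of deleting the data.** A holder that keeps its data and answers those backups privately pays only an additive $T/(\varepsilon n)$ (Theorem 3).

**Remark 1 (Scope).** The results are statistical. We do not optimize the powers of $H$, and the joint release takes time exponential in $m$.

### 1.3 Organization of the paper

Section 2 defines the problem and Section 3 gives the algorithms. Section 4 states the bounds and outlines their proofs. Section 5 treats a holder that keeps its data, and Section 6 lists open questions. Complete proofs are in the Appendix.

### 1.4 Related work

**Offline-to-online RL.** Most analyses let the online learner read the offline data (Song et al., 2023; Li et al., 2023; Huang et al., 2025; Zhang and Sinclair, 2026). Reboul and Halconruy (2025) and Li and Zhang (2026) pass on only value functions. None of these works gives a differential privacy guarantee.

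**Private RL.** Vietri et al. (2020), Richard (2026) and He and Zhou (2026) protect the online episodes. The closest work is Qiao and Wang (2023), who learn an offline policy from private counts. Their analysis charges each backup an error of order $S/(\varepsilon n)$ and has no online phase. We know of no earlier lower bound for a private handoff.

**Private query release.** Our mechanism builds on private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012). Charging an individual only for the iterations that involve them goes back to Gupta et al. (2010); see also Cohen and Lyu (2023).

The lower bounds of Bun et al. (2014) concern answering all, or nearly all, queries in a class. Our learner needs only one query, unknown to the holder. This is closer to the two-party inner product problem of McGregor et al. (2010), where a square-root barrier first appeared. Our proof uses a hybrid argument in the spirit of Cheu and Ullman (2021), sparse parity generators (Mossel et al., 2003), low-degree truncation (Kunisky et al., 2019), and the tree instances of Domingues et al. (2021).

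**Low adaptivity.** Zhang et al. (2022) obtain near-optimal regret with few batches, with lower-order terms polynomial in $S$. Such terms would dominate our rate. We instead combine action elimination (Even-Dar et al., 2006), which Reboul and Halconruy also suggest, with one experts algorithm per state (Even-Dar et al., 2009).

## 2 Statistical setting

**Markov decision process.** The MDP has layers $\mathcal S_1,\dots,\mathcal S_H$ and a terminal layer of value zero. Each layer has at most $S$ states and each state has at most $A$ actions, where $S,A\ge2$. A pair $x=(s,a)$ has a known reward $r(x)\in[0,1]$ and an unknown law $P_x$ on the next layer. The initial law is $\rho$. We write $P_xv=\sum_{s'}P_x(s')v(s')$, and $d^\pi(x)$ for the probability that policy $\pi$ visits $x$.

**Offline phase.** The holder has $K$ independent trajectories from a behavior policy with occupancy $d^{\mathsf b}$.

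**Assumption 1 (Partial coverage).** For integers $m,n\ge1$ and a number $\nu\ge n$, we have $K\ge n$ and:

1. at most $m$ pairs satisfy $Kd^{\mathsf b}(x)<n$;
2. every pair with $Kd^{\mathsf b}(x)\ge n/2$ satisfies $d^\pi(x)\le 2Kd^{\mathsf b}(x)/\nu$ for all $\pi$.

Condition 2 is vacuous when $\nu=n$, which is the case described in the abstract. Full coverage corresponds to having no exceptional pair and $n=Kd^{\mathsf b}_{\min}$.

An *encoder* $\mathsf E$ maps the dataset to a random summary. It is $(\varepsilon,\delta)$-private if
$$\mathbb P(\mathsf E(\mathcal D)\in O)\le e^\varepsilon\,\mathbb P(\mathsf E(\mathcal D')\in O)+\delta$$
for every event $O$ and all datasets $\mathcal D,\mathcal D'$ that differ in one trajectory. We take $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.

**Online phase.** The learner receives only the summary and plays policies $\pi_1,\dots,\pi_T$. Its regret is $\sum_t(V^\star(\rho)-V^{\pi_t}(\rho))$. Its own episodes need not be protected. Both parties know the states, actions, rewards and numerical parameters.

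Let $\mathcal R$ be the infimum, over private encoders and learners, of the largest expected regret under Assumption 1. Set
$$L=\log(4SAHTn/\delta),\qquad \Psi(\alpha)=\min\{T,\ \sqrt{SAT},\ \sqrt{mT}+\alpha T\}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Method: Private Backups

In this section and in Appendices A–C, rewards are divided by $H$, so values lie in $[0,1]$. The operator $\mathrm{clip}$ projects onto $[0,1]$.

### 3.1 From fixed envelopes to backup oracles

Our summary lets the learner recompute its envelopes a limited number of times.

**Definition 1.** Let $\mathcal K$ be a set of pairs. A *backup oracle* is used in steps $(j,h)$: the rounds are $j=1,\dots,R$, and each round runs through $h=H,\dots,1$. At step $(j,h)$ the oracle receives one function $v:\mathcal S_{h+1}\to[0,1]$. It returns a number $\hat p_x(v)$ for each pair $x\notin\mathcal K$ of layer $h$.

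The oracle is *$\alpha$-accurate* on a run if there is a function $e\ge0$ such that, at every step,
$$|\hat p_x(v)-P_xv|\le\alpha+e(x),\qquad\text{and}\qquad \max_\pi\sum_xd^\pi(x)e(x)\le\alpha .$$

The learner knows $\mathcal K$ and $\alpha\in[0,1]$, but not $e$.

### 3.2 Envelope-based algorithm

Let $I=\lceil C_0H^4\log A\rceil$, $J=\lceil\log_2(T+1)\rceil$ and $R=(I+2)J$, where $C_0$ is a large constant.

**Backups on $\mathcal K$.** A *batch of size $\tau$* runs one policy for $RH\tau$ episodes. These are split into $RH$ equal parts, one for each step $(j,h)$. A part is not read before its step.

At step $(j,h)$, take $x\in\mathcal K$ in layer $h$. Let $N_x$ count its visits in the parts labelled $(j,h)$ of all batches so far. Let $\hat p_x(v)$ be the mean of $v$ over the observed next states, rounded to a multiple of $1/T$, and zero if $N_x=0$.

**Bonuses.** Set $b(x)=\alpha$ for $x\notin\mathcal K$. For $x\in\mathcal K$, set $b(x)=\min\{1,\alpha+C_1\sqrt{L/N_x}\}$ with a large constant $C_1$.

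**Algorithm 1 (Eliminate and explore).** Let $\mathcal A_1(s)$ contain all actions. For phases $k=1,\dots,J$, until $T$ episodes have been played:

1. In two rounds, compute the envelopes
$$\widetilde U(x)=\mathrm{clip}\big(r(x)+\hat p_x(U)+b(x)\big),\qquad U(s)=\max_{a\in\mathcal A_k(s)}\widetilde U(s,a),$$
$$\widetilde W(x)=\mathrm{clip}\big(r(x)+\hat p_x(W)-b(x)\big),\qquad W(s)=\max_{a\in\mathcal A_k(s)}\widetilde W(s,a).$$
2. Let $\mathcal A_{k+1}(s)$ contain the first action attaining $W(s)$ and every $a\in\mathcal A_k(s)$ with $\widetilde U(s,a)\ge W(s)$.
3. At each state, start the experts rule of Lemma 5 on $\mathcal A_{k+1}(s)$. For $i=1,\dots,I$:
   - Let $\pi_i$ be the policy given by these rules, and play a batch of size $2^k$ with it.
   - In one round, compute $X_i(x)=\mathrm{clip}(2b(x)+\hat p_x(X_i))$ and $X_i(s)=\sum_a\pi_i(a|s)X_i(s,a)$.
   - Give the payoff vector $X_i(s,\cdot)$ to the rule at $s$.

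### 3.3 Releasing the oracle from offline data

**Splitting.** Divide the trajectories into $RH+1$ groups of size $K'=\lfloor K/(RH+1)\rfloor$, and put $n_1=nK'/K$. From the first group, publish each pair's visit count plus Laplace noise of scale $2H/\varepsilon$. Let $\mathcal K$ contain the pairs whose noisy count is below $3n_1/4$. For any other pair, let $n_x$ be half its noisy count, rounded down.

Each remaining group serves one step $(j,h)$. For $x\notin\mathcal K$ in layer $h$, let $Z_x$ be the multiset of the first $n_x$ next states observed after $x$ in that group. Pad it with a fixed state if necessary. Let $\bar P_x$ be its empirical law.

The encoder publishes vectors $\widetilde P_x$, and the oracle answers $\hat p_x(v)=\widetilde P_xv$. We use one of two releases.

**Noisy histograms.** Add Laplace noise of scale $4/(\varepsilon n_x)$ to each entry of $\bar P_x$. Negative entries are kept.

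**Joint release.** Process the steps in order. Given the earlier releases, the query at step $(j,h)$ is determined by the earlier values $(\hat p_x,N_x)$, $x\in\mathcal K$. The encoder can therefore list a class $\mathcal Q$ that contains this query, with
$$\log|\mathcal Q|\le 2|\mathcal K|R\log(T+1).\tag{1}$$
It then runs the following mechanism on the multisets $Z_x$, which we call rows.

**Algorithm 2 (Joint release at level $a\in(0,1]$).** Put $\eta=\varepsilon a/(30L)$ and $N_{\max}=\lfloor2a^{-2}\log S\rfloor+1$. Start with every $\widetilde P_x$ uniform, and repeat:

1. Draw $v\in\mathcal Q$ and signs $f_x\in\{-1,0,1\}$ jointly, with probability proportional to
$$\exp\Big(\eta\sum_xn_x\big[f_x(\bar P_x-\widetilde P_x)v-2a|f_x|\big]\Big).$$
Rows already updated $N_{\max}$ times must have $f_x=0$.
2. If $f=0$, stop and publish $(\widetilde P_x)$. Otherwise, for each $x$ with $f_x\ne0$, multiply $\widetilde P_x(s')$ by $e^{af_xv(s')}$ and renormalize.

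## 4 Theoretical bounds

### 4.1 Regret bounds for a private handoff

**Theorem 1 (Upper bound).** We have $\mathcal R\le(HL)^C\,\Psi(\alpha_+)$, where
$$\alpha_+^2=\frac1n+\min\Big\{\frac1{\varepsilon n}+\frac m{\varepsilon\nu},\ \frac S{\varepsilon^2n^2}\Big\}.$$

**Theorem 2 (Lower bound).** Let $\ell=\log(SA)$ and $H\ge\log_2S+5$.

(a) If $m\ge20$ and $S\ge80\nu/n$, the minimax regret is at least $c\,\Psi(n^{-1/2})$, even when the learner is given the raw data.

(b) If $\min\{m,S\}\ge C\ell^6\nu/n$ and $\delta\le1/n$, then $\mathcal R\ge c\,\ell^{-5}\,\Psi(\alpha_-)$, where
$$\alpha_-^2=\frac1n+\min\Big\{\frac m{\varepsilon\nu},\ \frac S{\varepsilon^2n\nu}\Big\}.$$

Under the hypotheses of (b), $\alpha_+$ and $\alpha_-$ agree up to a constant in two cases. The first is $\nu=n$, for all $S$, which gives the rate in the abstract. The second is $S\ge\varepsilon mn$, for all $\nu$.

**Remark 2 (When privacy is free).** Take $\varepsilon=1$. If $\nu\ge mn$, Theorem 1 gives the raw-data rate $\Psi(n^{-1/2})$, with no polynomial cost in $S$. If $S\ge mn$ and $\nu\le mn/(C\ell^6)$, the optimal rate is $\Psi(\sqrt{m/\nu})$. This is the raw-data rate with $\nu/m$ samples per pair.

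**Remark 3 (When every summary fails).** Take $\varepsilon=1$, $A=2$, $m=n=\nu=\sqrt S$, $T=S$, and $H$ of order $\log S$. The raw data give regret $\widetilde O(T^{3/4})$. Every private summary gives $\widetilde\Omega(T)$, as if there were no data.

The upper bound rests on the next two results. Here "with high probability" means with failure probability at most $e^{-C'L}$, where $C'$ can be made as large as needed by enlarging the other constants.

**Proposition 1.** Suppose that the oracle's internal randomness is independent of the online environment. Suppose also that, with probability at least $1-1/T$, we have $|\mathcal K|\le m$ and the oracle is $\alpha$-accurate. Then the expected regret of Algorithm 1, in the original reward scale, is at most
$$C\big(H^8L^2\sqrt{mT}+H^4L\,\alpha T\big).$$

**Proposition 2.** Algorithm 2 is $(\varepsilon,\delta)$-private for inputs that differ by one replaced element in each of at most two rows. Suppose that all $n_x\ge n_0$, where $n_0\le n$ and $a^2\ge CL^2/(\varepsilon n_0)$. Then, with high probability,
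$$\sum_xn_x\big(|(\bar P_x-\widetilde P_x)v|-2a\big)_+\le\frac{CL(\log|\mathcal Q|+L)}{\varepsilon a}\qquad\text{for all }v\in\mathcal Q.$$

### 4.2 Proof sketch

**Few backups.** After elimination, the regret of any remaining policy is controlled by the largest expected sum of bonuses. Step 3 evaluates each policy *after* running it, so its own bonuses are small. The experts rules compete with all policies, so the bonuses of every policy become small.

**Sharing the cost of unknown queries.** Releasing each row separately would charge $\log|\mathcal Q|$ to every row. Algorithm 2 selects queries for all rows together. It may run for many iterations, but a row loses privacy only in proportion to its chance of being updated.

**Lower bound.** The uncovered pairs hold a random seed. Three layers of the MDP expand it into nearly $S$ parities, which appear in $V^\star$. The best action has transitions slightly correlated with these parities. The data leave the parities almost uncorrelated with one another, so a private summary cannot align itself with them. The learner must then find the action online, even if it is told the seed.

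## 5 Keeping the data

Suppose that the holder keeps its groups and answers queries during the online phase. At step $(j,h)$ it returns $\bar P_xv$ plus Laplace noise of scale $2/(\varepsilon n_x)$.

**Theorem 3.** This holder is $(\varepsilon,0)$-private against any learner. It answers $RH=O(H^5\log A\,\log(2T))$ queries. With $L$ evaluated at $\delta=1/2$, the expected regret is at most
$$(HL)^C\,\Psi\Big(\frac1{\sqrt n}+\frac1{\varepsilon n}\Big).$$

In the example of Remark 3, this is $\widetilde O(T^{3/4})$. The polynomial loss is therefore caused by requiring privacy and a single release together.

## 6 Discussion and conclusion

The protocol of Reboul and Halconruy can be given a formal privacy guarantee, and it does not need full coverage. Its cost depends on the number of uncovered pairs and on how strongly a policy can concentrate on the covered ones.

Our bounds leave two regimes open. One is $\nu\gg n$ with $S<\varepsilon mn$. The other is small $\varepsilon$ when $mn/\nu$ is at most polylogarithmic. The optimal power of $H$, the rate for $\delta=0$, and the best rate for a polynomial-time encoder are also open.

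# Appendix

## A Online phase: proof of Proposition 1

### A.1 Bonus validity

At any time, let $\lambda(x)=\sum\tau\,d^\pi(x)$, summed over the batches played so far. Define
$$u(x)=\min\big\{1,\ \alpha+\mathbf 1\{x\in\mathcal K\}\sqrt{L/\lambda(x)}\big\}.$$
This quantity never increases.

Generate each episode from its own independent random seed. Everything computed before step $(j,h)$, including its query and all policies played, is independent of the seeds labelled $(j,h)$. Conditionally on that past, $N_x$ is a sum of independent Bernoulli variables with mean $\lambda(x)$. The next states observed after $x$ are independent draws from $P_x$.

With high probability, $\lambda(x)/2-CL\le N_x\le2\lambda(x)+CL$. If $\lambda(x)\ge4CL$, then $N_x$ is within a constant factor of $\lambda(x)$. Otherwise $u(x)\ge c$, and $b(x)=1$ when $C_1$ is large. Adding Hoeffding's inequality and the oracle's accuracy gives, at every step,
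$$|\hat p_x(v)-P_xv|\le b(x)+e(x),\qquad u(x)\le b(x)\le Cu(x).\tag{2}$$
This event has probability at least $1-2/T$, so its complement contributes at most $2H$ to the regret. We work on it from now on.

Let $u_k$ be the value of $u$ at the start of phase $k$. Let $\Pi_k$ be the set of policies supported on $\mathcal A_k$. Define:

- $w_k(s)$, the largest expected sum of $u_k$ from $s$ onward over $\Pi_k$, and $\bar w_k=\rho w_k\le H$;
- $z(s)$, the largest expected sum of $e$ from $s$ onward over all policies.

A policy can follow $\pi$ until layer $h$ and then switch to a maximizing policy. Hence, for every $h$ and $\pi\in\Pi_k$,
$$\mathbb E^\pi w_k(s_h)\le\bar w_k,\qquad\mathbb E^\pi z(s_h)\le\alpha.\tag{3}$$

### A.2 Elimination

Let $Q_k,V_k$ be the optimal values when actions are restricted to $\mathcal A_k$. Clipping only moves an estimate towards $Q_k\in[0,1]$. Backward induction with (2) therefore gives, for $a\in\mathcal A_k(s)$,
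$$-z(s)\le(\widetilde U-Q_k)(s,a)\le Cw_k(s)+z(s),$$
$$-z(s)\le(Q_k-\widetilde W)(s,a)\le Cw_k(s)+z(s).$$
In particular $W(s)\ge V_k(s)-Cw_k(s)-z(s)$. Every retained action thus satisfies
$$V_k(s)-Q_k(s,a)\le Cw_k(s)+2z(s).$$

Moreover, some retained action has gap at most $2z(s)$. This is clear if an optimal action $a^\star$ is retained. Otherwise $W(s)>\widetilde U(s,a^\star)\ge V_k(s)-z(s)$, and the action attaining $W(s)$ has the required gap.

For $\pi\in\Pi_k$, the difference $V_k(\rho)-V^\pi(\rho)$ is the expected sum of the gaps along a trajectory. By (3), $V_k(\rho)-V_{k+1}(\rho)\le2H\alpha$. Since $V_1=V^\star$, every $\pi\in\Pi_{k+1}$ satisfies
$$V^\star(\rho)-V^\pi(\rho)\le2kH\alpha+CH\bar w_k.\tag{4}$$

### A.3 Exploration

Fix phase $k$. Let $u^{(i)}$ be the value of $u$ just after batch $i$, so that $u_{k+1}\le u^{(i)}\le u_k$. By (2),
$$X_i(x)\le Cu^{(i)}(x)+e(x)+P_xX_i.$$
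Consequently $X_i(s,a)\le Cw_k(s)+z(s)$ for retained actions.

After batch $i$ we have $\lambda(x)\ge2^kd^{\pi_i}(x)$. Also $\sum_{x\in\mathcal K}\sqrt{d^{\pi_i}(x)}\le\sqrt{mH}$ by Cauchy–Schwarz. Unrolling the last display along $\pi_i$ gives
$$\rho X_i\le C\gamma_k,\qquad\gamma_k=H\alpha+\sqrt{mHL/2^k}.\tag{5}$$

In the other direction, (2) gives
$$X_i(x)\ge\min\{1,b(x)+P_xX_i\}-e(x)\ge u_{k+1}(x)+(1-u_{k+1}(x))P_xX_i-e(x).$$
The right side is affine in $X_i$. The same inequality therefore holds for the average $\bar X=I^{-1}\sum_iX_i$.

By Lemma 5, for every $a\in\mathcal A_{k+1}(s)$,
$$\bar X(s)\ge\bar X(s,a)-\zeta\,(w_k(s)+z(s)),\qquad\zeta=C\sqrt{(\log A)/I}.$$
Unroll these two inequalities along any $\pi\in\Pi_{k+1}$ and use (3). This yields
$$\rho\bar X\ge\mathbb E^\pi\Big[1-\prod_h(1-u_{k+1}(x_h))\Big]-\alpha-\zeta H(\bar w_k+\alpha).$$
The expression in brackets is at least $H^{-1}\sum_hu_{k+1}(x_h)$. Choose $C_0$ so that $\zeta H^2\le1/2$. Maximizing over $\pi$ and using (5), we obtain
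$$\bar w_{k+1}\le\bar w_k/2+CH\gamma_k.$$
Since $\bar w_1\le H$ and $\gamma_{k+1}\ge\gamma_k/\sqrt2$, induction gives $\bar w_k\le CH\gamma_k$.

### A.4 Summing the regret

Phase $k$ has $IRH2^k$ episodes, and $IRH\le CH^9L^3$. If episode $t$ lies in phase $k$, then $2^{-k}\le2IRH/t$. By (4), its regret is at most
$$C\big(H^3L\alpha+H^7L^2\sqrt{m/t}\big).$$
Sum over $t\le T$ and multiply by $H$ to restore the reward scale. ∎

## B Joint release: proof of Proposition 2

There are at most $SA$ rows, so the mechanism stops within $SAN_{\max}+1$ iterations.

**Privacy.** Fix two neighboring inputs. Call an iteration a *hit* if it updates a row on which they differ. Every transcript contains at most $2N_{\max}$ hits.

Condition on the transcript so far, and take expectations under the first input. Changing the input changes the exponent in step 1 by a function $\Delta(v,f)$ with $|\Delta|\le\gamma\mathbf 1_{\rm hit}$, where $\gamma=2\eta$. The log-likelihood ratio of this iteration is
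$$Y=-\Delta+\log\mathbb Ee^{\Delta}.$$

Let $p=\mathbb P(\mathrm{hit})$, $\mu=\mathbb E\Delta$, $\lambda=2L/\varepsilon\ge1$ and $t=5\lambda^2\gamma^2$. Then $\lambda\gamma=2a/15\le1/5$, so $t\le\lambda\gamma$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb Ee^\Delta\le e^{\mu+\gamma^2p},\qquad\mathbb Ee^{-\lambda\Delta-t\mathbf 1_{\rm hit}}\le e^{-\lambda\mu-tp+4\lambda^2\gamma^2p}.$$
Hence $\mathbb E\exp(\lambda Y-t\mathbf 1_{\rm hit})\le1$. Iterating over the transcript,
$$\mathbb E\exp\Big(\lambda\sum Y\Big)\le e^{2tN_{\max}}\le e^{L}.$$
By Markov's inequality, $\mathbb P(\sum Y>\varepsilon)\le e^{-L}\le\delta$. This implies $(\varepsilon,\delta)$-privacy of the whole transcript.

**Accuracy.** Since $a^{-2}\le n$, there are at most $e^{CL}$ iterations.

Given $v$, the signs $f_x$ are independent. A nonzero value of $f_x$ with $f_x(\bar P_x-\widetilde P_x)v<a$ has probability at most $e^{-\eta n_0a}$. By hypothesis, $\eta n_0a$ is a large multiple of $L$. With high probability, every update therefore has $f_x(\bar P_x-\widetilde P_x)v\ge a$.

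By Hoeffding's lemma, such an update decreases $\mathrm{KL}(\bar P_x\|\widetilde P_x)$ by at least $a^2-a^2/8$. The initial divergence is at most $\log S$. So no row reaches $N_{\max}$ updates.

Consider an iteration at which no row is capped, and suppose that some $v\in\mathcal Q$ satisfies
$$\sum_xn_x\big(|(\bar P_x-\widetilde P_x)v|-2a\big)_+>(\log|\mathcal Q|+CL)/\eta.$$
With the best signs, this $v$ has weight at least $|\mathcal Q|e^{CL}$. The outcomes with $f=0$ have total weight $|\mathcal Q|$. The mechanism therefore stops at this iteration with probability at most $e^{-CL}$. A union bound over the iterations completes the proof. ∎

## C Proofs of Theorems 1 and 3

The learner can ignore the summary, put all pairs in $\mathcal K$, and take $\alpha=0$. Proposition 1 then gives regret at most $(HL)^C\min\{T,\sqrt{SAT}\}$. This proves both theorems if $\varepsilon n<CRH^2L$, or if the accuracy obtained below exceeds one. We may therefore assume that $n_1\ge n/(4RH)\ge CHL/\varepsilon$.

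**Privacy.** The counts in the first group have $\ell_1$ sensitivity $2H$. In any other group, replacing one trajectory replaces one element in each of at most two rows.

The histogram release and the answers of Section 5 are thus $(\varepsilon,0)$-private by the Laplace mechanism. The joint release is $(\varepsilon,\delta)$-private by Proposition 2. Each trajectory belongs to one group, and later steps depend on that group only through its release. The whole procedure therefore has the same guarantee.

**Counts.** Let $\bar n_x=K'd^{\mathsf b}(x)$. With high probability, each noisy count is within $\max\{\bar n_x,n_1\}/8$ of $\bar n_x$. Then every pair in $\mathcal K$ has $Kd^{\mathsf b}(x)<n$, so $|\mathcal K|\le m$. Every other pair satisfies
$$Kd^{\mathsf b}(x)\ge n/2,\qquad\tfrac14\max\{\bar n_x,n_1\}\le n_x\le0.6\,\bar n_x.$$
With high probability no padding is needed. The row $Z_x$ then coincides, under a coupling, with $n_x$ independent draws from $P_x$.

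The query at step $(j,h)$ is independent of that step's group and noise. Hoeffding's inequality gives $|(\bar P_x-P_x)v|\le C\sqrt{L/n_1}$ at every step.

**Laplace releases.** With noisy histograms, the additional error is a weighted sum of at most $S$ independent Laplace variables, with weights in $[0,1]$. With high probability it is at most $CL\sqrt S/(\varepsilon n_1)$. The oracle is thus $\alpha$-accurate with $e=0$ and
$$\alpha=(HL)^C\big(n^{-1/2}+\sqrt S/(\varepsilon n)\big).$$
In Section 5 the additional error is at most $CL/(\varepsilon n_1)$. Proposition 1 now proves Theorem 3.

**Joint release.** Let $e(x)$ be the sum over steps of $(|(\bar P_x-\widetilde P_x)v|-2a)_+$, where $v$ is the submitted query. Set $e=0$ on $\mathcal K$.

For $x\notin\mathcal K$, Assumption 1 gives $d^\pi(x)\le32RH\,n_x/\nu$. Proposition 2 with $n_0=n_1/4$, together with (1), yields
$$\max_\pi\sum_xd^\pi(x)e(x)\le(HL)^C\frac m{\varepsilon\nu a}.$$
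Take $a^2=(HL)^C\big(\frac1{\varepsilon n}+\frac m{\varepsilon\nu}\big)$ with $C$ large. Then Proposition 2 applies, and both the last display and the sampling error are at most $a$. The oracle is therefore $3a$-accurate.

Use the better of the two releases and apply Proposition 1. This proves Theorem 1. ∎

## D Proof of Theorem 2

Rewards now have their original scale, and the notation introduced below is local to this appendix.

### D.1 Planted arms

Let $G=\lceil\nu/n\rceil$ and $D=\lfloor\log_2(S/G)\rfloor$. The initial state is uniform over the roots of $G$ deterministic binary trees of depth $D$, which carry no reward. Each leaf has one *default* action and $A-1$ other actions, called *arms*. The total number of arms is $N\ge SA/4$, and each tree has $N/G\ge20$ of them.

Take $K=\lceil16(Nn+S\nu)\rceil$. The behavior policy is uniform inside the trees. It gives each arm occupancy $n/K$ and otherwise plays the default action, which thus has probability at least $1/2$ at every leaf.

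The arms satisfy Assumption 1 because $d^\pi(x)\le1/G\le n/\nu$. So does any pair with occupancy at least $1/(8S)$.

In each tree, one uniformly chosen arm is *planted*. Condition on the sequence of online initial states, and let $T_g$ count the episodes in tree $g$. Call $g$ *typical* if $T_g\le2(1+T/G)$. For a typical tree, set
$$\tau=\lfloor10T_gG/N\rfloor\le\min\{T_g/2,\ 1+20T/N\}.$$

For an arm $x$ of this tree, let $\mathbb P_x$ be the experiment in which $x$ is planted. Let $\mathbb P_0$ be the experiment with no planted arm in tree $g$. The *view* of $x$ consists of the summary, the first $\tau$ online outcomes of $x$, and the whole MDP except $P_x$.

**Lemma 1.** Suppose that the following hold for every arm $x$ of every typical tree.

1. The laws of its view under $\mathbb P_x$ and $\mathbb P_0$ are within $0.1$ in total variation.
2. With $\mathbb P_x$-probability at least $0.9$, $Q^\star(x)$ exceeds the value of every other leaf action in its tree by at least $\Delta$.

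Then the Bayes regret is at least $\Delta T/6$.

*Proof.* At most $T_g/(\tau+1)\le N/(10G)$ arms of tree $g$ are played more than $\tau$ times. So the average over $x$ of $\mathbb P_0(x\text{ is played more than }\tau\text{ times})$ is at most $0.1$.

The view suffices to simulate the learner until it chooses $x$ for the $(\tau+1)$-th time. By condition 1, the same average under $\mathbb P_x$ is at most $0.2$.

With probability at least $0.7$, the gap in condition 2 holds and the planted arm is missed in at least $T_g/2$ episodes. Tree $g$ thus contributes at least $0.35\Delta T_g$ to the regret.

The tree containing a given episode has expected count at most $1+T/G$. By Markov's inequality, typical trees contain at least $T/2$ episodes in expectation. ∎

**Proof of part (a).** Let each leaf action lead to a state of reward one with probability $1/2$, and to a zero-reward sink otherwise. For planted arms, the probability is $1/2+\Delta$.

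With the raw data as the summary, the two laws of the view have divergence at most $C\Delta^2(n+\tau)$. Lemma 1 applies with $\Delta=c/\sqrt{n+T/N}$. It gives regret at least $c\min\{T/\sqrt n,\sqrt{SAT}\}$.

Next take a single tree, keep only $N'=\min\{m,N\}$ arms, and leave them unplayed offline. Lemma 1 applies with $\Delta=c\min\{1,\sqrt{N'/T}\}$. It gives regret at least $c\min\{T,\sqrt{mT},\sqrt{SAT}\}$. The larger of the two bounds is at least $c\,\Psi(n^{-1/2})$. ∎

### D.2 Hiding parities in the value function

Set
$$k=2\lceil\log_2S\rceil,\qquad F=\lfloor S/(k+1)\rfloor,\qquad M=\min\{m,S\}-1,\qquad\kappa=\lfloor M/(4k)\rfloor.$$
Let $\theta$ be uniform on $\{0,1\}^M$. Given tuples $I_1,\dots,I_F\in[M]^k$, put $c_i=\sum_{j\in I_i}\theta_j$, counted with multiplicity, and $\chi_i=(-1)^{c_i}$.

**Lemma 2.** The tuples can be chosen so that $\chi_1,\dots,\chi_F$ are $\kappa$-wise independent uniform signs.

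*Proof.* Choose all entries independently and uniformly. A product of $q\le\kappa$ distinct signs is unbiased unless its $qk$ entries can be matched into equal pairs. This has probability at most $(qk/M)^{qk/2}\le2^{-qk}\le S^{-2q}$.

Since $\sum_{q\ge1}F^qS^{-2q}<1$, some choice makes all these products unbiased. That is equivalent to $\kappa$-wise independence. ∎

Fix such tuples. The leaves are followed by three layers, which we describe from last to first.

- **Probe states $j$**, one for each index that occurs in a tuple. The action *probe* leads to a goal state of reward one if $\theta_j=1$, and to the sink otherwise. The action *quit* leads to the sink. Thus $V^\star(j)=\theta_j$.
- **Hinge states $(i,t)$**, for $i\le F$ and $0\le t\le k$. One action leads to a uniform entry of $I_i$. The other pays $t/k$ and leads to the sink. Thus $V^\star(i,t)=\max\{c_i,t\}/k$.
- **Feature states $(i,\sigma)$**, for $\sigma\in\{+,-\}$, each with one action. Draw a uniform odd $t\in\{1,\dots,k-1\}$. From $(i,+)$, move to $(i,t)$. From $(i,-)$, move to $(i,t-1)$ or $(i,t+1)$ with equal probability.

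For integers $c$ and $t$, the average of $\max\{c,t-1\}$ and $\max\{c,t+1\}$ exceeds $\max\{c,t\}$ by $\frac12\mathbf 1\{c=t\}$. Hence
$$V^\star(i,-)-V^\star(i,+)=k^{-2}\,\mathbf 1\{\chi_i=-1\}.\tag{6}$$

Default actions lead to a uniform feature state. Each arm has $B$ *slots*, each holding a feature state. Playing the arm reads a uniformly chosen slot and moves to the state it holds.

Given $\theta$, the slots are drawn independently, once and for all. They are uniform for unplanted arms. For planted arms they are *tilted*, with law
$$\mu_\theta(i,\sigma)=\frac{1+\beta\sigma\chi_i}{2F}.$$
With $C_2$ large and then $c_0$ small, take
$$\beta=\frac{c_0}{\ell^3}\min\Big\{1,\sqrt{\frac M{G\varepsilon n}},\frac{\sqrt{S/G}}{\varepsilon n},\sqrt{\frac NT}\Big\},\qquad B=\Big\lceil\max\Big\{2\varepsilon n,\ \frac{C_2k^4\ell}{\beta^2}\Big\}\Big\rceil.$$
The hypothesis on $\min\{m,S\}$ ensures that
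$$\beta^2GB\le\kappa/12\qquad\text{and}\qquad\kappa\ge2\log_2F.\tag{7}$$

**Coverage.** The behavior policy is uniform at hinge states and always quits at probe states. Only the probes and the goal's action are uncovered, and these number at most $m$. Every other pair that is not an arm has occupancy at least $1/(8S)$. So Assumption 1 holds. Given the slots, the offline data are independent of $\theta$.

**The gap.** By Chebyshev's inequality, at least $F/4$ of the signs $\chi_i$ are negative with probability at least $1-4/F$. On this event, (6) shows that tilting raises the mean value of a slot by at least $\beta/(8k^2)$.

By Hoeffding's inequality, with probability at least $0.95$ every arm's value is within $\beta/(32k^2)$ of its mean given $\theta$. Condition 2 of Lemma 1 therefore holds with $\Delta=\beta/(16k^2)$.

### D.3 What the data reveal about the parities

**Lemma 3.** Let $y$ be a collection of slots that are independent given $\theta$. Suppose that a fixed set of at most $Y=GB$ of them are tilted, and that the rest are uniform. Then
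$$\Xi:=\Big(\frac1{F^2}\sum_{i,i'}\mathbb E\big|\mathbb E[\chi_i\chi_{i'}\mid y]\big|\Big)^{1/2}\le\frac3{\sqrt F}+2\beta\min\Big\{\frac YF,\sqrt{\frac YF}\Big\}.$$

*Proof.* The uniform slots are independent of everything else and can be dropped. Write the others as $(i_l,\sigma_l)$. Their likelihood ratio with respect to the uniform law is $\Lambda=\prod_l(1+\beta\sigma_l\chi_{i_l})$, so
$$\mathbb E\big|\mathbb E[\chi_i\chi_{i'}\mid y]\big|=\mathbb E_{y\ \rm uniform}\big|\mathbb E_\theta[\chi_i\chi_{i'}\Lambda]\big|.\tag{8}$$

Expand the product. For fixed $\chi$, its terms are orthogonal under uniform $y$. By (7), the terms of degree at least $\kappa-1$ have total squared $L^2$ norm at most
$$\sum_{q\ge\kappa-1}\frac{(\beta^2Y)^q}{q!}\le2^{2-\kappa}\le\frac4{F^2}.$$
After multiplication by $\chi_i\chi_{i'}$, each remaining term involves at most $\kappa$ signs. By Lemma 2, the quantity in (8) is within $4/F$ of its value for fully independent signs.

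Suppose now that the signs are fully independent. Let $N_i$ count the slots with index $i$. Given the indices, the posterior factorizes over $i$, and the posterior means are independent.

The expected absolute posterior mean of $\chi_i$ is the total variation distance between the laws of its $N_i$ observations under $\chi_i=1$ and $\chi_i=-1$. By Pinsker's inequality, it is at most $\beta\sqrt{2N_i}$. So for $i\ne i'$, (8) is at most $2\beta^2\,\mathbb E\sqrt{N_iN_{i'}}$.

We have $\mathbb E[N_iN_{i'}]\le(Y/F)^2$. Integrality and Jensen's inequality give
$$\mathbb E\sqrt{N_iN_{i'}}\le\min\{(Y/F)^2,\ Y/F\}.$$
The diagonal terms add $1/F$ to $\Xi^2$, and the bound follows. ∎

### D.4 What the summary reveals about the planted arm

**Lemma 4.** Let $\bar\Xi$ be the upper bound in Lemma 3. The laws of the view under $\mathbb P_x$ and $\mathbb P_0$ differ in total variation by at most
$$\beta\sqrt\tau+2\beta\varepsilon n\,\bar\Xi+8\beta n\delta.$$

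*Proof.* Condition on the following variables, which are independent of $\theta$:

- the identities of the planted arms in the other trees;
- the leaf action and slot number used by each offline trajectory;
- the slot numbers used by the first $\tau$ online plays of $x$.

Let $O$ be the set of slots in the last item. Let $t_l$ count the offline trajectories that read slot $l$ of $x$. We pass from $\mathbb P_0$ to $\mathbb P_x$ by tilting the slots of $x$.

*Observed slots.* First tilt all slots in $O$ together. Given $\theta$, the divergence is at most $\tau\beta^2$. The cost in total variation is at most $\beta\sqrt\tau$.

*Unobserved slots.* Next tilt the slots $l\notin O$ one at a time. Let $y$ denote all slots of all arms except this one. The law of $(\theta,y)$ is the same before and after the change. The view is a function of $\theta$, $y$ and the summary.

Let $p_{y,z}$ be the law of the summary when slot $l$ holds $z$. It does not depend on $\theta$. Given $(\theta,y)$, tilting the slot changes the law of the summary by
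$$\frac\beta{2F}\sum_i\chi_i\big(p_{y,(i,+)}-p_{y,(i,-)}\big).\tag{9}$$

The datasets obtained for two values of $z$ can be coupled to differ in at most $t_l$ trajectories. Put $\varepsilon'=t_l\varepsilon$ and $\delta'=t_le^{\varepsilon'}\delta$. Fix a feature state $z_0$ and let $q=p_{y,z_0}$. By Lemma 6,
$$p_{y,(i,+)}-p_{y,(i,-)}=\psi_i\,q+\omega_i,\qquad|\psi_i|\le2(e^{\varepsilon'}-1),\qquad\|\omega_i\|_1\le4\delta'.$$
Here $\psi_i$ is a function of $y$ and the summary's value, and does not involve $\theta$. For each fixed value of the summary, Cauchy–Schwarz gives
$$\mathbb E\Big[\Big|\sum_i\chi_i\psi_i\Big|\ \Big|\ y\Big]\le2(e^{\varepsilon'}-1)\Big(\sum_{i,i'}\big|\mathbb E[\chi_i\chi_{i'}\mid y]\big|\Big)^{1/2}.$$
Integrate against $q$, average over $y$, and apply Jensen's inequality and Lemma 3. By (9), this step costs at most
$$\tfrac12\beta(e^{\varepsilon t_l}-1)\,\bar\Xi+\beta\,t_le^{\varepsilon t_l}\delta.$$

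Finally, $t_l$ is binomial with mean $n/B$, and $B\ge2\varepsilon n$. Hence
$$\mathbb E[e^{\varepsilon t_l}-1]\le4\varepsilon n/B,\qquad\mathbb E[t_le^{\varepsilon t_l}]\le8n/B.$$
Summing over the $B$ slots proves the lemma. ∎

### D.5 Proof of part (b)

The choice of $\beta$ gives $\beta\sqrt\tau\le Cc_0$. Since $\delta\le1/n$, we also have $8\beta n\delta\le Cc_0$.

Put $\xi=\beta\varepsilon n\sqrt{G/F}$. Since $F\ge cS/\ell$, we have $\xi\le Cc_0\ell^{-5/2}$. There are two cases.

- If $B\le4\varepsilon n$, the first term of the minimum in Lemma 3 gives $\beta\varepsilon n\,\bar\Xi\le3\xi+8\xi^2$.
- Otherwise $\beta^2B\le C\ell^5$, and the second term gives $\beta\varepsilon n\,\bar\Xi\le3\xi+2\xi\sqrt{\beta^2B}\le Cc_0$.

For small $c_0$, Lemma 4 thus verifies condition 1 of Lemma 1. Some instance in the support of the prior has expected regret at least $\beta T/(96k^2)$.

We have $G\le2\nu/n$. Replacing $M$ by $m$ in the definition of $\beta$ changes it by at most a constant factor. Indeed, when $m>S$, the second term of the minimum is at least a constant times the third if $\varepsilon n\ge1$, and at least a constant otherwise. Hence
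$$\mathcal R\ge\frac c{\ell^5}\min\Big\{T,\ \sqrt{SAT},\ T\sqrt{\frac m{\varepsilon\nu}},\ T\sqrt{\frac S{\varepsilon^2n\nu}}\Big\}.$$
Combining this with part (a) proves part (b). ∎

## E Technical lemmas

**Lemma 5 (Orabona and Pál, 2018).** There is a deterministic rule for prediction with at most $A$ experts whose regret on any payoff vectors $g_1,\dots,g_I$ is at most $C\sqrt{\log A\,\sum_i\|g_i\|_\infty^2}$. The rule needs no prior bound on the payoffs.

**Lemma 6.** Let $p$ and $q$ be the output laws of an $(\varepsilon,\delta)$-private mechanism on two random datasets that can be coupled to differ in at most $t$ records. Then $p=\varphi q+\omega$, where $e^{-t\varepsilon}\le\varphi\le e^{t\varepsilon}$ and $\|\omega\|_1\le2te^{t\varepsilon}\delta$.

*Proof.* By group privacy (see Dwork and Roth, 2014) and averaging over the coupling, every event $O$ satisfies $p(O)\le e^{t\varepsilon}q(O)+te^{t\varepsilon}\delta$. The same holds with $p$ and $q$ exchanged.

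Take densities with respect to $p+q$, and clip that of $p$ to the interval $[e^{-t\varepsilon}q,\ e^{t\varepsilon}q]$. The mass removed and the mass added are each at most $te^{t\varepsilon}\delta$. ∎
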